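# Underwater Doppler Self-calibration from Any Seven of Nine Channels under Rich Motion

Claude

*Autonomous unpublished manuscript*

An Inertial Measurement Unit (IMU) and a Doppler Velocity Log (DVL) deliver nine scalar signals, from which the DVL can be calibrated without external aid. This paper asks how many of the nine are needed. We use the exact noise-free equations on the rotating Earth, away from the poles, with known inertial axes, constant biases and no lever arm. The motion is assumed to be rich, a condition that an arbitrarily small dither can meet. We show that any seven channels determine the motion globally, up to a shift in longitude. They also determine the surviving inertial biases and the response of the surviving DVL channels to the velocities that the vehicle can have. Single-thruster vehicles are included. If the sound speed is an arbitrary smooth function of time, any eight channels determine the motion. For generic analytic motions with unrestricted velocity direction, both counts are sharp on short intervals, whichever channels are chosen.

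**1. INTRODUCTION.** A submerged vehicle far from acoustic beacons usually navigates with three gyroscopes, three accelerometers and a three-axis DVL. The DVL has an uncertain mounting attitude, and a scale factor that follows the speed of sound. Troni and Whitcomb (2010) calibrated the mounting from on-board sensors, taking the vehicle's attitude as given. Pan and Wu (2016) removed that assumption. After neglecting some small terms, they showed that suitable constant-attitude and turning segments make the DVL parameters observable, together with attitude, velocity and the inertial biases. Yampolsky and Klein (2026) recently obtained a practical self-calibration of the misalignment from assumptions on sway and heave.

The theorem of Pan and Wu uses all nine channels and a constant scale factor. Yet their ideal observer for the DVL never reads a gyroscope, which suggests that the sensor suite has something to spare. How many channels can be lost before self-calibration becomes impossible, and does it matter which? The question has a practical side, because beams lose the bottom, inertial sensors fail and the sound speed changes during a dive.

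Earlier work addresses parts of it. Klein and Diamant (2015) analysed the linearised observability of DVL aiding with a complete IMU. Navigation with missing beams has been studied extensively (Tal et al., 2017; Cohen and Klein, 2024; Sahoo and Klein, 2026), again with a complete IMU. A lost inertial channel is harder, since it leaves an unknown function of time in the navigation equations. The closest work we know is that of Martinelli (2014), who removed inertial sensors from a camera-aided system and established local observability by rank tests. Such tests do not exclude distant solutions. We are not aware of a corresponding result for the DVL, local or global.

We prove that, in the noise-free model and under rich motion, any two channels can be lost. The motion remains determined up to longitude among all smooth competitors, however distant. For example, one gyroscope is enough if the other sensors work. An arbitrarily varying sound speed costs one channel. Conversely, for generic analytic motion with unrestricted velocity direction, no smaller set of channels suffices on short intervals. Our main tool counts free functions, in the spirit of the differential output rank of Fliess (1986). Richness plays the role of the universal inputs of Sussmann (1979).

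Section 2 sets up the model, proves sufficiency and derives a rule for isolating a faulty channel. Section 3 proves sharpness, and Section 4 concludes. Three lemmas are proved in the Appendix.

## 2. SYSTEM FORMULATION AND OBSERVABILITY WITH LOST CHANNELS

2.1. *System Formulation.* Let $x$ be the position in the Earth frame, and $R\in SO(3)$ the attitude matrix from the body frame to the Earth frame. Let $u$ and $\omega$ be the velocity and angular rate relative to the Earth, in body axes. A *motion* is a smooth solution of

$$\dot x=Ru,\qquad \dot R=R(\omega\times). \tag{1}$$

A function is called *Nash* if it is analytic and semialgebraic. Let $\Omega$ be the Earth rate vector. Positions lie in an open region invariant under rotations about the polar axis. On this region the gravity vector $g(x)$ is assumed to be Nash and one-to-one, to commute with those rotations, and to satisfy $g\times\Omega\ne0$.

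The usual navigation model has these properties in a shell around the reference ellipsoid, with the polar axis removed. There gravity is normal to the ellipsoid, and its magnitude is algebraic in position and strictly decreasing with height.

Put $w=R^T\Omega$, $\gamma=R^Tg(x)$ and $\Gamma=R^T(\partial g/\partial x)R$, so that

$$\dot w=-\omega\times w,\qquad \dot\gamma=-\omega\times\gamma+\Gamma u. \tag{2}$$

The specific force is $f=\dot u+(\omega+2w)\times u-\gamma$. The working gyroscopes, accelerometers and DVL channels read

$$y_g=G(\omega+w)+b_g,\qquad y_a=Af+b_a,\qquad y_d=kBu. \tag{3}$$

The constant matrices $G,A,B$ have three columns and $n_g,n_a,n_d$ linearly independent rows, respectively. The number of working channels is $N=n_g+n_a+n_d\le9$.

The matrices $G$ and $A$ are known. The constant biases $b_g,b_a$ and the whole of $B$ are unknown, so $B$ covers misalignment, beam geometry and individual beam gains. The unknown sound-speed factor $k>0$ is either *constant* or *free*, the latter meaning an arbitrary smooth function of time. The model of Pan and Wu has $G=A=I$, $B\in SO(3)$ and constant $k$. As in their work, there is no lever arm.

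An *explanation* of the readings is any motion, with any calibration $b_g',b_a',B',k'$ of the same kind, that reproduces Equation (3). Its quantities carry primes. If $S$ is a constant rotation about the polar axis, the *longitude shift* $(Sx,SR)$ with the true calibration is always an explanation.

The true velocity $u$ is assumed to lie in a fixed non-zero subspace $E$ of the body frame. We take $E=\mathbb R^3$ for a multiple-thruster vehicle and a line for a single-thruster vehicle without slip. Adding heave to the latter gives a plane. The navigator does not know $E$, so $u'$ is unrestricted.

*Definition*: The true motion is *rich* if no non-zero real polynomial in the coordinates of $\omega\in\mathbb R^3$ and $u\in E$, and in their first 20 derivatives, vanishes throughout any time interval.

By Lemma 3, constant $\omega$ and $u$ become rich when suitable sinusoids of arbitrarily small amplitude are added.

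2.2. *Observability Analysis.* Suppose that the true motion is rich, and that $N\ge7$ with $k$ constant or $N\ge8$ with $k$ free. Fix any explanation. We call $\omega$ and $\dot u\in E$ the true inputs. Lemma 1 says that if a system contains $m$ unknown signals besides the true inputs, then the Jacobian of its constraints with respect to all these signals has rank at most $m$.

*Step 1: the velocity is determined.* With $\lambda=k/k'$, the DVL readings give $B'u'=\lambda Bu$. Differentiating this and equating the inertial readings gives $N$ constraints:

$$\begin{aligned}
G(\omega'+w'-\omega-w)+b_g'-b_g&=0,\\
A(f'-f)+b_a'-b_a&=0,\\
B'\dot u'-\lambda B\dot u-\dot\lambda Bu&=0.
\end{aligned} \tag{4}$$

Apply Lemma 1 with state $(x,R,u,x',R',u',\lambda)$, whose dimension is at most 19. The unknown signals are $\omega'$ and $\dot u'$, together with $\dot\lambda$ if $k$ is free. In either case $m<N$. Hence at every instant the Jacobian of Equation (4) has a non-zero left null vector $(\alpha,\beta,\ell)$.

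Write $p=A^T\beta$. The columns belonging to $\omega'$, $\omega$, $\dot u'$ and $\dot u$ give, in that order,

$$G^T\alpha+u'\times p=0,\quad G^T\alpha+u\times p=0,\quad p+B'^T\ell=0,\quad p+\lambda B^T\ell\perp E. \tag{5}$$

If $p=0$, independence of the rows of $A$, $G$ and $B'$ makes the null vector zero. So $p\ne0$. The first two relations give $(u'-u)\times p=0$, and the last two give

$$p\cdot u'=-\ell\cdot B'u'=-\lambda\,\ell\cdot Bu=p\cdot u.$$

Thus $u'-u$ is both parallel and perpendicular to $p$. Therefore $u'=u$ at all times.

*Step 2: the remaining equations.* Define $\sigma=\omega'-\omega$, $\varepsilon=w'-w$ and $h=\gamma'-\gamma$. By Equation (2),

$$\dot\varepsilon=-\omega\times\varepsilon-\sigma\times w',\qquad
\dot h=-\omega\times h-\sigma\times\gamma'+(\Gamma'-\Gamma)u. \tag{6}$$

Our aim is $\varepsilon=h=0$. By continuity, it is enough to prove this on some subinterval of any given interval. We therefore shrink the interval freely in Steps 2–4.

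Choose constant vectors $c_g,c_a$ with $Gc_g=b_g-b_g'$ and $Ac_a=b_a-b_a'$. Define the linear map $J(u)\zeta=(G\zeta,\ A(\zeta\times u))$. The inertial part of Equation (4) becomes

$$J(u)(\sigma+2\varepsilon)=\big(G(\varepsilon+c_g),\ A(h+c_a)\big). \tag{7}$$

Since $n_g+n_a\ge4$, we have $\dim\ker G+\dim\ker A\le2$. For $u\ne0$ it follows that $\dim\ker J(u)\le1$: either $\dim\ker G\le1$, or $A$ is invertible and $\ker J(u)\subset\mathbb Ru$.

The left null vectors of $J(u)$ correspond bijectively to the elements of

$$P(u)=\{p\in\operatorname{range}A^T:\ p\times u\in\operatorname{range}G^T\}.$$

This space depends only on the direction of $u$, and

$$\dim P(u)=n_g+n_a-3+\dim\ker J(u)\ \ge\ 1+\dim\ker J(u). \tag{8}$$

Equation (7) is solvable for $\sigma$ exactly when

$$q\cdot(\varepsilon+c_g)+p\cdot(h+c_a)=0\quad\text{for all }p\in P(u),\qquad q\triangleq p\times u. \tag{9}$$

By richness we may assume that $u(t)\neq0$ and that $J(u(t))$ has the largest rank attained on $E$. Locally, the pseudo-inverse $J(u)^+$ is then Nash, and bases of $P(u)$ and $\ker J(u)$ can be chosen as Nash functions of $u/|u|$.

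We shall use Lemma 2 in the following form, called the *turning rule*. In a Nash identity between true states, one may replace $u$ by $su$ and $R$ by $RQ^T$, for $s$ near 1 and $Q\in SO(3)$ near $I$. Once $\sigma$ is known to be a Nash function of

$$z=(x,x',R,R',u),$$

the same holds for identities in $z$, with $R'$ also replaced by $R'Q^T$. These replacements multiply $w,\gamma,w',\gamma',\varepsilon,h$ by $Q$ and conjugate $\Gamma,\Gamma'$ by $Q$. If the resulting identity is polynomial in $Q$, $s$ and $1/s$, it holds for all rotations $Q$ and all $s>0$.

*Step 3: $\sigma$ is a Nash function of $z$.* If $J(u)$ is injective, this follows at once from Equation (7).

Otherwise $\ker J(u)$ is spanned by a unit vector $n$, and $\dim P(u)\ge2$. This happens, for example, when a single-thruster vehicle loses its roll gyroscope. Equation (7) now gives

$$\sigma=\sigma_*(z)+\vartheta n, \tag{10}$$

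where $\sigma_*$ is Nash and $\vartheta(t)$ is one unknown signal.

Differentiate Equation (9) for the chosen basis of $P(u)$, using Equation (6), and apply Lemma 1 with $m=1$. At each time, the coefficients of $\omega$, $\dot u$ and $\vartheta$ all vanish for $p$ in a subspace $P_0\subset P(u)$ of codimension at most one. Taking the coefficient of $\dot u$ in the direction $u$, we obtain for $p\in P_0$

$$\varepsilon\times q+h\times p=0,\qquad q\cdot(\varepsilon+c_g)=0,\qquad n\cdot(w'\times q+\gamma'\times p)=0. \tag{11}$$

The first and third relations imply

$$n\cdot(w\times q+\gamma\times p)=0, \tag{12}$$

which involves only the true state.

Equation (12) cannot hold on all of $P(u)$ throughout an interval. If it did, the turning rule would give $n\cdot(Q\gamma\times p)=0$ for all $Q$. This forces $P(u)\subset\mathbb Rn$, contrary to $\dim P(u)\ge2$. On a subinterval, therefore, $P_0$ is exactly the hyperplane of $P(u)$ defined by Equation (12). Choose a unit vector $p\in P_0$ as a Nash function of $(x,R,u)$. By Equations (9) and (11), it satisfies

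$$p\cdot h=-p\cdot c_a. \tag{13}$$

After shrinking the interval again, one of two cases holds throughout.

(a) *$q=0$.* Then $p=\pm u/|u|$, and Equations (11) and (13) give $h=-(u\cdot c_a)u/|u|^2$. Differentiate this identity. The block of its Jacobian belonging to $\omega$ is the map $\omega\mapsto-\omega\times h$, which has rank two unless $h=0$. Lemma 1 with $m=1$ therefore gives $h=0$.

Equation (6) now reads $\sigma\times\gamma=(\Gamma'-\Gamma)u$. By the turning rule, $n\times\gamma$ does not vanish on any whole interval. Where it is non-zero, this equation determines $\vartheta$ as a Nash function of $z$.

(b) *$q\ne0$.* The scalar product of the first relation in Equation (11) with $p$ shows that $\varepsilon$ lies in the plane of the orthogonal vectors $p$ and $q$. Equations (11) and (13) then give, for some scalar $\tau$,

$$\varepsilon=\tau p-\frac{q\cdot c_g}{|q|^2}\,q,\qquad h=\tau q-(p\cdot c_a)\,p. \tag{14}$$

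The condition $|w+\varepsilon|^2=|w|^2$ is a monic quadratic equation for $\tau$. On a subinterval its discriminant is either positive or identically zero. In both cases $\tau$, and hence $w'$ and $\gamma'$, agree with Nash functions of $(x,R,u)$.

The matrix $R'$ carries the independent pair $(w',\gamma')$ to $(\Omega,g(x'))$. Orthonormalising the two pairs, as in Black (1964), gives a rotation-valued Nash function with $R'=\Psi(x,x',R,u)$ along the motion. Differentiation yields

$$\omega'=\Lambda\omega+\Lambda_1\dot u+\rho, \tag{15}$$

where $\Lambda,\Lambda_1,\rho$ are Nash functions of $(x,x',R,u)$.

These four variables form a closed system, with $\dot x'=\Psi u$. Equation (10) is the constraint $n\times(\omega'-\omega-\sigma_*)=0$. By Lemma 1 with $m=0$, the ranges of $\Lambda-I$ and $\Lambda_1$ lie in $\mathbb Rn$. By Lemma 2, this remains true when $x(t),x'(t)$ are frozen and $(R,u)$ varies in a neighbourhood.

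First hold $u$ fixed, and put $S=\Psi R^T$. A variation $\delta R=R(\theta\times)$ gives

$$\delta(\Psi n)=\Psi\big((\Lambda\theta)\times n\big)=\Psi(\theta\times n)=S\,\delta(Rn).$$

So $\Psi n$ depends locally only on $Rn$, and the map $Rn\mapsto\Psi n$ is a local isometry of the unit sphere. Such a map is the restriction of a fixed orthogonal matrix. That matrix agrees with $S$ on $Rn$ and on the tangent plane there. Hence $S$ is independent of $R$, and $\Lambda=I$.

Now vary $u$. Since $\Psi=S(u)R$, the vector $\Lambda_1\delta u$ equals $R^T$ times a vector independent of $R$. It is parallel to $n$ for an open set of $R$, so it is zero. Equation (15) reduces to $\sigma=\rho$, as required.

*Step 4: $h=\varepsilon=0$.* The turning rule now applies to Equation (9):

$$s\,(p\times u)\cdot(Q\varepsilon+c_g)+p\cdot(Qh+c_a)=0$$

for all $s>0$, all rotations $Q$ and all $p\in P(u)$. Both $p\cdot Qh$ and $(p\times u)\cdot Q\varepsilon$ are thus independent of $Q$. Since $P(u)\ne\{0\}$, we obtain $h=0$. We also obtain $\varepsilon=0$ unless $P(u)=\mathbb Ru$.

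Suppose that $\varepsilon\ne0$ on a subinterval. Then $P(u)=\mathbb Ru$, the map $J(u)$ is injective by Equation (8), and $u\cdot c_a=0$ by Equation (9). The solvability condition allows us to define a linear map $\Pi$ and a vector $\zeta_1$ by

$$J(u)\,\Pi\xi=(G\xi,0)\quad(\xi\in\mathbb R^3),\qquad J(u)\,\zeta_1=(0,Ac_a).$$

The matrix $L=\Pi-2I$ is invertible. Indeed, $L\xi=0$ implies $G\xi=G\Pi\xi=2G\xi$. Then $G\xi=0$, so $\Pi\xi=0$ and $\xi=0$.

Under the replacements of the turning rule, the solution of Equation (7) becomes

$$\sigma=\sigma_0(Q)+\zeta_1/s,\qquad \sigma_0(Q)=LQ\varepsilon+\Pi c_g. \tag{16}$$

Since $h=0$, Equation (6) gives $\sigma\times\gamma=(\Gamma'-\Gamma)u$. Apply the turning rule. The right side is proportional to $s$, so the terms independent of $s$ give

$$\sigma_0(Q)\times Q\gamma=0\quad\text{for all }Q. \tag{17}$$

Let $Q$ run over the rotations about $\gamma$. If $\varepsilon$ were not parallel to $\gamma$, the vectors $Q\varepsilon-\varepsilon$ would span a plane. By Equation (17), the invertible matrix $L$ would map that plane into a line. Hence $\varepsilon\times\gamma=0$ throughout the subinterval.

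Differentiating this identity gives $(\sigma\times w')\times\gamma=\varepsilon\times\Gamma u$. The turning rule and the same comparison of powers of $s$ yield

$$\big(\sigma_0(Q)\times Qw'\big)\times Q\gamma=0\quad\text{for all }Q. \tag{18}$$

The vector $w'$ is not parallel to $\gamma'=\gamma$, so Equations (17) and (18) force $\sigma_0(Q)=0$ for all $Q$. This contradicts Equation (16), because $L$ is invertible and $\varepsilon\neq0$. Thus $\varepsilon=h=0$ at all times.

*Step 5: position, attitude and calibration.* Put $S=R'R^T$. Since $w'=w$, the rotation $S$ fixes $\Omega$. Since $\gamma'=\gamma$, we have $g(x')=Sg(x)=g(Sx)$, and so $x'=Sx$. The symmetry of $g$ then gives $\Gamma'=\Gamma$. Equation (6) reduces to $\sigma\times w=\sigma\times\gamma=0$, whence $\sigma=0$ and $S$ is constant. Equation (3) now shows that the biases agree and that $k'B'u=kBu$.

If $k$ is constant, then $k'B'=kB$ on $E$, because $u(t)$ spans $E$. If $k$ is free and $E$ is a line, the same holds wherever $u\ne0$, and hence always.

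Finally, let $k$ be free and let $B$ have rank at least two on $E$. This is automatic when $E=\mathbb R^3$, since $N\ge8$. By richness, $B'\xi$ and $B\xi$ are linearly dependent for every $\xi\in E$. Write $B'\xi=\mu(\xi)B\xi$ when $B\xi\neq0$. Two vectors with independent images have the same $\mu$, as their sum shows. Hence $\mu$ is constant, $k'\mu=k$, and again $k'B'=kB$ on $E$.

We have proved the following.

*Theorem 1 (Sufficiency)*: Consider the model of Section 2.1 on a time interval, however short, on which the true motion is rich. Suppose that any seven channels work and $k$ is constant, or that any eight work and $k$ is free. Then every explanation of the readings is a longitude shift of the true motion, with $b_g'=b_g$ and $b_a'=b_a$. Moreover, $k'B'=kB$ on $E$ at all times. When $k$ is free and $E$ is a plane, this last conclusion assumes that $B$ is one-to-one on $E$.

*Remark 1*: Latitude, height, and the attitude and velocity in the local level frame are all determined. The conclusion about $kB$ cannot be improved, since its values outside $E$ never enter the readings.

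*Remark 2*: Suppose that $B$ consists of rows of a misalignment rotation. The scale factor and all three angles are determined if $E=\mathbb R^3$ and $n_d\ge2$, or if $E$ is a plane and $n_d=3$. If $E$ is a line and $n_d=3$, only the angle about the thrust axis is lost. Pan and Wu (2016, Remarks 2–4) found this ambiguity with all nine channels. Under rich motion with constant $k$, losing two inertial channels adds no further ambiguity in the motion or the DVL parameters.

*Remark 3*: The one-gyroscope case has a physical reading. For generic $u$, Equation (5) makes $p$ parallel to $u$. The redundant equation is then the energy balance $u\cdot f=\frac{d}{dt}\frac12|u|^2-u\cdot\gamma$, in which no angular rate appears.

2.3. *Derived Fault Isolation Rule.* So far the navigator has known which channels are lost. The standard passage from two erasures to one error, used for linear systems by Fawzi et al. (2014), removes this requirement for a single fault.

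*Corollary (Fault Isolation)*: Let the motion be rich and $k$ constant. Suppose that nine signals are recorded, and that at most one, of unknown identity, is replaced by an arbitrary function of time. Any motion that, with some calibration, reproduces at least eight recorded signals is a longitude shift of the true motion.

Indeed, at least seven of the reproduced signals are genuine, so Theorem 1 applies. Once the motion is known, the faulty channel is the one that fits Equation (3) for no value of its calibration constants. If every channel fits, the fault amounts only to a change of calibration. The DVL need not have been calibrated before the fault occurred.

**3. SHARPNESS STUDY.** We now take $E=\mathbb R^3$ and show that no choice of channels lowers the counts. Suppose that $N\le6$ with $k$ constant, or $N\le7$ with $k$ free. If $n_d=0$, the factor $k$ plays no part and we use the constant case. The argument adapts the inversion algorithm of Hirschorn (1979) and Singh (1981).

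Fix the calibration constants. Equations (1) and (3) form an analytic control system with state $(x,R,u)$ and six inputs $(\omega,\dot u)$. If $k$ is free, add the state $k$ and the input $\dot k$. There are at least as many inputs as outputs $y_1,\dots,y_N$.

Consider the Taylor expansions of trajectories at a time $t_0$, with the product topology. Start from any non-empty open set of expansions, shrunk so that $Bu\ne0$ if $n_d>0$. Call all inputs *spare*, and treat the outputs in turn as follows.

Differentiate $y_j$ until its partial derivative with respect to some spare input is non-zero somewhere on the current open set. Until then, each derivative is a function only of the state, the previously assigned inputs and their derivatives. If no spare input ever appears, pass to the next output. If one first appears in $y_j^{(r_j)}$, shrink the open set so that we can solve for it. Replace that input by the *assigned* input $y_j^{(r_j)}$. This is a locally invertible analytic change of input variables.

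After $N$ stages a non-empty open set remains. Since the starting set was arbitrary, the union $\mathcal G$ of all sets so obtained is open and dense. Take an analytic trajectory whose expansion lies in one of them. There are two possibilities.

(a) *Some input is still spare.* Add a small constant to it, keeping the initial state and all other spare and assigned inputs. No derivative of any output at $t_0$ changes, so by analyticity the readings are unchanged near $t_0$. One of $\omega,u,k$ has changed. It cannot be $k$ alone, since $kBu$ is unchanged and $Bu\ne0$. The new motion is therefore not a longitude shift.

(b) *Every input is assigned.* Then every output has its own assigned input, and at least one output $y_j$ is inertial. Choose $t_0<t_1<t_2$ close together. Let $\chi$ be smooth, equal to zero near $t_0$ and to one on $[t_1,t_2]$.

Start from the true initial state, and replace the assigned input $y_j^{(r_j)}$ by $(y_j+\eta\chi)^{(r_j)}$. For small $\eta\ne0$ the solution exists up to $t_2$. Its outputs have the prescribed derivatives and agree with the true ones near $t_0$. They are therefore the true readings, except that $y_j$ has become $y_j+\eta\chi$.

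On $[t_1,t_2]$, lowering that channel's bias by $\eta$ makes this motion an explanation. It is not a longitude shift, because a shift would have left $y_j$ unchanged.

*Theorem 2 (Necessity)*: Let $E=\mathbb R^3$. Choose any set of at most six channels with $k$ constant, or at most seven with $k$ free, and fix the true calibration constants. There is a dense open set $\mathcal G$ of Taylor expansions at $t_0$ with the following property. Every analytic trajectory with expansion in $\mathcal G$ has, on some interval arbitrarily close to $t_0$, an explanation that is not a longitude shift.

*Remark 4*: The set $\mathcal G$ contains rich motions, since the sums in Lemma 3 can approximate any finite Taylor data of $\omega$ and $u$. Hence Theorem 1 fails for every smaller set of channels.

*Remark 5*: Without gyroscopes, an ambiguity can be written down on any interval where $u\times f\ne0$. Let $\Sigma$ be reflection in the equatorial plane, and assume $g(\Sigma x)=\Sigma g(x)$. Let $T(t)$ be reflection in the plane of $u$ and $f$. Since $\Sigma$ commutes with $(\Omega\times)$, the motion $x'=\Sigma x$, $R'=\Sigma RT$ has $u'=Tu=u$ and $f'=Tf=f$. Even perfectly calibrated accelerometers and DVL cannot then tell the hemispheres apart.

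**4. CONCLUSIONS.** Under rich motion, the noise-free IMU/DVL system has two channels to spare while it calibrates itself. They can be spent on any two known failures, on one failure and an arbitrary sound speed, or on one faulty channel of unknown identity. In each case the motion is determined up to longitude, for single-thruster as well as multiple-thruster vehicles. For generic analytic motion with unrestricted velocity direction, fewer channels do not suffice on short intervals.

These are statements about uniqueness. We have not quantified the sensitivity to noise, which may be severe for a small dither or a short interval. Richness is only a sufficient condition, and the constant-attitude segments of Pan and Wu do not satisfy it. Simple manoeuvres for each pattern of failure, and the inclusion of a lever arm, remain to be studied.

## APPENDIX

We use three standard facts (Bochnak et al., 1998, Sections 2.8–2.9). Nash functions are closed under composition, differentiation and the implicit function theorem. A semialgebraic map does not raise dimension. A semialgebraic subset of $\mathbb R^d$ of dimension less than $d$ lies in the zero set of a non-zero polynomial.

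Write $a=(\omega,\dot u)\in\mathbb R^\nu$ for the true inputs, where $\nu=3+\dim E$.

*Lemma 1*: Let the true motion be rich. Let $z(t)$ be a smooth curve in a Nash manifold of dimension at most 19, and let $v(t)\in\mathbb R^m$ be smooth. Suppose that on an interval

$$\dot z=F(z,a,v),\qquad \Phi(z,a,v)=0,$$

where $F$ and $\Phi$ are Nash. Then $\partial\Phi/\partial(a,v)$ has rank at most $m$ at every time in that interval.

*Proof*: Suppose that the rank exceeds $m$ at some time. Near that time we can solve for $m+1$ of the $\nu+m$ signals. This expresses $(a,v)$ as a Nash function of $z$ and of the remaining $\nu-1$ signals, which we call $c$.

Differentiate 19 times, substituting $\dot z=F$ each time. Then $(a,\dot a,\dots,a^{(19)})\in\mathbb R^{20\nu}$ is a Nash function of $(z,c,\dot c,\dots,c^{(19)})$. These variables range over a set of dimension at most $19+20(\nu-1)<20\nu$. So $a$ and its first 19 derivatives satisfy a non-zero polynomial equation on an interval, contrary to richness. ∎

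*Lemma 2*: In Lemma 1, let $m=0$ and $\dot z=F_0(z)+\sum_{i=1}^\nu a_iF_i(z)$. Suppose that a Nash function $\varphi(z)$ vanishes along the curve. Then, for each $t$, it vanishes at every point reached from $z(t)$ by following the flows of $F_1,\dots,F_\nu$ in succession for sufficiently small times of either sign.

*Proof*: Lemma 1 applied to $\Phi=F_0\varphi+\sum a_iF_i\varphi$ shows that each Lie derivative $F_i\varphi$, $i\ge1$, vanishes along the curve. By induction, so does every iterated Lie derivative along $F_1,\dots,F_\nu$. The composition of $\varphi$ with the flows is analytic in the flow times, and all its Taylor coefficients vanish. ∎

In every application above, the flows fix the positions, translate $u$ within $E$, and multiply the attitude matrices contained in the state on the right by a common rotation. This gives the turning rule.

*Lemma 3*: Suppose that each coordinate of $\omega\in\mathbb R^3$ and $u\in E$ is a constant plus at least 21 sinusoids with non-zero amplitudes. Suppose also that all the frequencies, taken together, are linearly independent over the rationals. Then the motion is rich.

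*Proof*: A polynomial relation that holds on an interval holds for all $t$, by analyticity. By Kronecker's density theorem it then holds for all values of the phases.

Consider one coordinate, $C_0+\sum_jC_j\cos\phi_j$ with $\dot\phi_j=\kappa_j$. When all phases equal $\pi/4$, the partial derivative of its $i$-th time derivative with respect to $\phi_j$ is $\pm C_j\kappa_j^{\,i}/\sqrt2$, where the sign depends only on $i$. For $0\le i\le20$ and any 21 of the phases, these entries form a non-singular scaled Vandermonde matrix.

Different coordinates have separate phases. The polynomial therefore vanishes on an open set, and is zero. ∎
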